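# Dimension-Free Bias Bounds for Averaged Singular Integral Estimators of Any Order in $L_p$, $1<p<\infty$

Claude

*Autonomous unpublished manuscript*

For $1<p<\infty$, this paper bounds the $L_p$ bias of an averaged singular integral estimator of any order $r$ by a Gaussian modulus of smoothness. The constant depends only on $p$, $r$ and the $L_1$ norm of the window, and the step is determined by the one-dimensional marginals of the absolute value of the window. For standard kernels on $\mathbb R^d$, this improves the bound of Delgado and Vidal-Sanz by a factor that can reach the order $d^{r/2}$. For even $r$ and spherical log-concave kernels, the modulus gives, for every density, the exact order of the sum of the biases at two proportional bandwidths. The dimension-free bound fails for $p=1$, $r=2$.

*AMS subject classifications:* 62G07, 41A25, 42B15.

*Key words and phrases:* singular integral estimators; bias reduction; dimension-free bounds; directional moments; strong converse inequalities.

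## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations with density $f\in L_p(\mathbb R^d)$, and let $\{K_m\}\subset L_1(\mathbb R^d)$ be a family of real windows indexed by a smoothing parameter. The *averaged singular integral* (*ASI*) estimator of order $r$ of Delgado and Vidal-Sanz (2002) is

$$\hat f_n^r(x)=\frac1n\sum_{i=1}^n\sum_{k=1}^r\frac{\phi_k^r}{k^d}K_m\Big(\frac{X_i-x}{k}\Big),\qquad \phi_k^r=(-1)^{k-1}\binom rk .$$

Its expectation is $\alpha_m^rf(x)=\sum_{k=1}^r\phi_k^r\int f(x+kz)K_m(z)\,dz$. Write $\Delta_zf=f(\cdot+z)-f$ and

$$\omega_r(f,\delta)_p=\sup_{|z|\le\delta}\|\Delta_z^rf\|_p,\qquad \zeta_r(m)=\int|z|^r|K_m(z)|\,dz .$$

Theorem 1 of that paper states that, for $1\le p<\infty$,

$$\|\alpha_m^rf-f\|_p\le\Big|1-\int K_m\Big|\,\|f\|_p+2^{r-1}\big(1+\sup_m\zeta_0(m)\big)\,\omega_r\big(f,\zeta_r(m)^{1/r}\big)_p. \tag{1}$$

The dimension enters (1) through the step. For a product kernel with bandwidth $h$, $\zeta_r(m)$ is of order $d^{r/2}h^r$, whereas the *directional moment*

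$$\eta_r(m)=\sup_{|\theta|=1}\int|\theta\cdot z|^r|K_m(z)|\,dz$$

is of order $h^r$.

We show that, for $1<p<\infty$, directional moments suffice, whatever the order and the window. Theorem 1 gives a bound that requires no smoothness of $f$, and also covers heavy-tailed windows with $\zeta_r(m)=\infty$. When $f$ is smooth and $\int K_m=1$, we obtain

$$\|\alpha_m^rf-f\|_p\le C_{p,r}\,\eta_r(m)\,\|\nabla^rf\|_p$$

in every dimension. For even $r$ and any nonnegative window, the factor $\eta_r(m)$ is optimal (Theorem 2). For even $r$ and a class of spherical kernels that contains the log-concave ones, the bound can be reversed for each individual $f$ by using two bandwidths (Theorem 3).

The weights $\phi_k^r$ go back to Stechkin's proof of Jackson's theorem, and are also used in adaptive estimation (Kerkyacharian *et al.*, 2001). Foucart *et al.* (2009) study how Jackson constants depend on $r$ when $d=1$. In fixed dimension, two-sided bounds are known for particular windows; see Ditzian and Ivanov (1993), Dai and Ditzian (2004) for combinations of spherical means, and Kolomoitsev and Tikhonov (2020) for the theory of multivariate moduli. These results do not aim at uniformity in the dimension and the window.

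Dimension-free estimates are known for Riesz transforms (Stein, 1983), including those of higher order (Duoandikoetxea and Rubio de Francia, 1985; Kucharski and Kwaśnicki, 2026). For irregular kernels, the closest result known to us is that of Bañuelos and Bogdan (2007). They compare the generator of a symmetric Lévy process with operators obtained by multiplying its jump measure by a bounded even function. Such operators have order at most two, while bias reduction calls for higher orders. Our main tool, Proposition 1, is a dimension-free multiplier theorem of arbitrary positive order, with no regularity or sign condition on the kernel.

Section 2 proves the global bound. Section 3 treats rates and converse results. Section 4 contains examples and the counterexample for $p=1$.

## 2. GLOBAL BIAS BOUNDS

Throughout, $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, and $\nabla^sf$ is the tensor of the $d^s$ partial derivatives of order $s$. The Sobolev space of order $s$ is $W_p^s$. Unless stated otherwise, positive constants $C,c$ depend only on $p$ and on the orders involved, and **never on $d$**. The same holds for $\asymp$.

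Let $G$ be a standard Gaussian vector in $\mathbb R^d$. For an invertible matrix $H$, define the *Gaussian modulus*

$$\Omega_s(f;H)_p=\sup_{0<t\le1}\big(E\|\Delta^s_{tHG}f\|_p^p\big)^{1/p}.$$

Since $\|\Delta^s_{kz}f\|_p\le k^s\|\Delta_z^sf\|_p$ for $k\in\mathbb N$, and $E(1+|HG|/|H|)^{sp}\le C$, we have, for $\lambda>0$,

$$\Omega_s(f;\lambda H)_p\le(1+\lambda)^s\Omega_s(f;H)_p,\qquad \Omega_s(f;H)_p\le C\,\omega_s(f,|H|)_p. \tag{2}$$

**THEOREM 1.** *Let $1<p<\infty$ and let $1\le s\le r$ be integers. Suppose that $K_m\in L_1(\mathbb R^d)$ and the invertible matrix $H$ satisfy*

$$\int\min\{1,|\xi\cdot z|^r\}\,|K_m(z)|\,dz\le|H'\xi|^s\qquad\text{for all }\xi\in\mathbb R^d. \tag{3}$$

*Then, for all $f\in L_p(\mathbb R^d)$,*

$$\|\alpha_m^rf-f\|_p\le\Big|1-\int K_m\Big|\,\|f\|_p+C_{p,r}\big(1+\zeta_0(m)\big)\,\Omega_s(f;H)_p .$$

*In particular, whenever $0<\zeta_r(m)<\infty$, one may take $s=r$ and $H=\eta_r(m)^{1/r}I$.*

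We use two standard facts. First, for a polynomial of given degree in Gaussian variables, the $L_a$ norm, $a<\infty$, is bounded by a dimension-free multiple of the $L_2$ norm (Janson, 1997, Chap. 5). Let $\mathrm{He}_\ell(y)=(-1)^\ell e^{|y|^2/2}\nabla^\ell e^{-|y|^2/2}$ be the Hermite tensor. Since $E\langle A,\mathrm{He}_\ell(G)\rangle^2\le\ell!\,|A|^2$ for every tensor $A$, Hölder's inequality gives, for every random variable $Y$ and every $\kappa>1$,

$$|E[Y\,\mathrm{He}_\ell(G)]|\le C_{\kappa,\ell}\,(E|Y|^\kappa)^{1/\kappa}. \tag{4}$$

The same holds with $G_1\otimes\dots\otimes G_\ell$ in place of $\mathrm{He}_\ell(G)$, where the $G_j$ are independent copies of $G$.

Second, let $\Lambda$ be the operator with Fourier multiplier $|\xi|$. Stein (1983) proved that $\|\nabla g\|_p\asymp\|\Lambda g\|_p$ for $1<p<\infty$. Gaussian averaging extends this to vector-valued $g$, and iteration gives

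$$\|\nabla^\ell g\|_p\asymp\|\Lambda^\ell g\|_p,\qquad g\in W_p^\ell. \tag{5}$$

For a finite signed measure $\mu$, the operator $T_\mu f(x)=\int f(x+z)\,d\mu(z)$ has multiplier $\hat\mu(\xi)=\int e^{i\xi\cdot z}d\mu(z)$. Theorem 1 rests on the next result.

**PROPOSITION 1.** *Let $1<p<\infty$, $s>0$ and $M\in\mathbb N$. If $\mu$ is a finite signed measure on $\mathbb R^d$ with*

$$|\hat\mu(\xi)|+\int|e^{i\xi\cdot z}-1|^{2M}\,d|\mu|(z)\le|\xi|^s\qquad\text{for all }\xi, \tag{6}$$

*then $\hat\mu(\xi)/|\xi|^s$ is an $L_p$ multiplier of norm at most $C_{p,s,M}$.*

The proof follows the heat flow method, with a convex function of the type introduced by Nazarov and Treil (1997); see Carbonaro and Dragičević (2017) and, for two-point inequalities, Domelevo *et al.* (2026). As in the Stroock–Varopoulos inequality, a nonlinear change of variables turns an $L_p$ estimate into an $L_2$ estimate. The steps that allow arbitrary order are Lemma 2 and Lemma 3(b).

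Until Proposition 1 is proved, let $p\ge2$ and $q=p/(p-1)$. For $a=(u,v)\in\mathbb R^2$ and $\lambda>0$, put $\lambda\circ a=(\lambda^{1/p}u,\lambda^{1/q}v)$. Every $a\ne0$ has a unique representation

$$a=(\rho^{1/p}\cos\vartheta,\ \rho^{1/q}\sin\vartheta),\qquad\rho=\rho(a)>0,\quad\vartheta\in\mathbb R/2\pi\mathbb Z.$$

Set $\rho(0)=0$. Then $\rho$ is smooth off the origin, $\rho(a)\asymp|u|^p+|v|^q$, and $|a|^q\le1+\rho(a)$. For $\tau\in\mathbb R$, define

$$\Phi_\tau(a)=\rho^{1/2+i\tau}(\cos\vartheta,\sin\vartheta,1)\in\mathbb C^3,\qquad\Phi_\tau(0)=0 .$$

We have $\Phi_\tau(\lambda\circ a)=\lambda^{1/2+i\tau}\Phi_\tau(a)$. On $\frac12\le|a|\le\frac32$, the derivatives of $\Phi_\tau$ of order at most $N$ are bounded by $C(1+|\tau|)^N$.

**LEMMA 1.** *There is a convex $Q\in C^1(\mathbb R^2)$, with $Q(\lambda\circ a)=\lambda Q(a)$ and $Q\asymp\rho$, such that $\mathcal B(b,a)=Q(b)-Q(a)-\nabla Q(a)\cdot(b-a)$ satisfies, for $|a|=1$,*

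$$\mathcal B(b,a)\ge\begin{cases}c\,|b-a|^2,&|b-a|\le1/2,\\ c\,(1+\rho(b)),&|b-a|\ge1/2.\end{cases} \tag{7}$$

*Moreover, for all $a,b\in\mathbb R^2$,*

$$|\Phi_\tau(b)-\Phi_\tau(a)|^2\le C(1+\tau^2)\,\mathcal B(b,a). \tag{8}$$

*Proof.* Put $R=(|u|^{2p-2}+v^2)^{1/2}$, $Q_0=R^q$ and $Q_1=u^2R^{2-q}$, with $Q_1(0)=0$. Both $Q_0$ and $Q_1$ have the required homogeneity and are $C^2$ off the origin.

The function $Q_0$ is the composition of $|\cdot|^q$ with $(|u|^{p-1},v)$. Since $p\ge2$, its Hessian is positive definite where $u\ne0$. Where $u=0$ and $v\neq0$, this Hessian is diagonal and positive semidefinite, with $\partial_v^2Q_0>0$, while $\partial_u^2Q_1=2|v|^{2-q}>0$. Thus, on the compact set $|a|=|e|=1$, the quantity $e'\nabla^2Q_0(a)e$ is nonnegative, and $e'\nabla^2Q_1(a)e$ is positive wherever the former vanishes.

For small $\varepsilon=\varepsilon(p)>0$, the Hessian of $Q=Q_0+\varepsilon Q_1$ is therefore positive definite on the unit circle, and by homogeneity on $\mathbb R^2\setminus\{0\}$. The first derivatives of $Q$ are homogeneous of positive degrees, so they tend to zero at the origin. Hence $Q$ is $C^1$ and strictly convex.

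Taylor's formula gives the first case of (7). For bounded $b$, the second case follows from strict convexity and compactness. For large $b$, it follows from $\mathcal B(b,a)\ge c\rho(b)-C(1+\rho(b))^{1/q}$.

If $a=0$, (8) follows from $Q\asymp\rho$. Otherwise homogeneity reduces it to $|a|=1$. It then follows from (7), using the derivative bound in the first case and $|\Phi_\tau|^2=2\rho$ in the second. ∎

For $U\in L_2$, possibly vector-valued, let $\mathcal E(U)=\int|\xi|^s|\mathcal FU|^2d\xi$, where $\mathcal F$ is the unitary Fourier transform.

**LEMMA 2.** *There is a rapidly decreasing function $w\ge0$ on $\mathbb R$, depending only on $p$ and $M$, such that, under (6), for all real $u\in L_p$ and $v\in L_q$,*

$$\Big|\int v\,T_\mu u\,dx\Big|\le\int w(\tau)\,\mathcal E\big(\Phi_\tau(u,v)\big)\,d\tau .$$

*Proof.* Take Borel versions of $u$ and $v$. Write $\rho_x=\rho(u(x),v(x))$ and $\Phi_\tau(u,v)=(U_\tau,V_\tau,W_\tau)$. These three functions belong to $L_2$. With $\beta=\frac12-\frac1p$, we have

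$$u(y)v(x)=U_0(y)V_0(x)(\rho_y/\rho_x)^{-\beta}\qquad\text{if }\rho_x\rho_y>0.$$

Choose $\chi\in C_c^\infty(\mathbb R)$ with $0\le\chi(t)\le e^{-\beta t}$, and with $\chi(t)=e^{-\beta t}$ for $|t|\le1$. Write $\chi(t)=\int k(\tau)e^{i\tau t}d\tau$, where $k$ is a Schwartz function. Then

$$u(y)v(x)=\int k(\tau)\,U_\tau(y)\overline{V_\tau(x)}\,d\tau+\mathcal R(x,y). \tag{9}$$

The remainder $\mathcal R(x,y)$ vanishes if $\rho_x\rho_y=0$ or $|\log(\rho_y/\rho_x)|\le1$. In all cases, $|\mathcal R(x,y)|\le|u(y)v(x)|\le\max\{\rho_x,\rho_y\}$.

Put $y=x+z$ and integrate (9) against $dx\,d\mu(z)$. By Plancherel's theorem and (6), the first term contributes at most

$$\int|k(\tau)|\big(\mathcal E(U_\tau)+\mathcal E(V_\tau)\big)\,d\tau .$$

To handle the remainder, we claim that nonnegative numbers $t_0,\dots,t_{2M}$ with $\max t_l\ge e\min t_l$ satisfy

$$\max_l t_l\le C_M\sum_{j=0}^M\int e^{-\tau^2}\Big|\sum_{l=0}^M(-1)^l\binom Ml t_{j+l}^{1/2+i\tau}\Big|^2d\tau, \tag{10}$$

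where $0^{1/2+i\tau}=0$. By homogeneity, assume $\max t_l=1$. The admissible vectors then form a compact set on which the right side is continuous, so it suffices to show that it never vanishes.

If it did, each inner sum would vanish for all $\tau$. By linear independence of the functions $e^{i\lambda\tau}$, the coefficient of frequency zero would vanish too. The sequence $\mathbf 1\{t_l=1\}$, $0\le l\le2M$, would then have zero $M$th differences, and would agree with a polynomial of degree less than $M$. It takes one of the values $0,1$ at least $M+1$ times, so it would be constant. But it takes both values. This proves (10).

Apply (10) to $t_l=\rho_{x+lz}$ whenever $\mathcal R(x,x+z)\ne0$. This yields

$$\iint|\mathcal R(x,x+z)|\,dx\,d|\mu|(z)\le C\int e^{-\tau^2}\int\|\Delta_z^MW_\tau\|_2^2\,d|\mu|(z)\,d\tau\le C\int e^{-\tau^2}\mathcal E(W_\tau)\,d\tau,$$

again by Plancherel's theorem and (6). Take $w(\tau)=|k(\tau)|+Ce^{-\tau^2}$. ∎

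**LEMMA 3.** *Let $f,g\ge0$ be bounded, compactly supported and not almost everywhere zero. Put $F_t=(P_tf,P_tg)$ and $J=\|f\|_p^p+\|g\|_q^q$.*

(a) *If $0<s\le2$ and $P_t$ is the stable semigroup, with multiplier $e^{-t|\xi|^s}$, then*

$$\int_0^\infty\mathcal E(\Phi_\tau(F_t))\,dt\le C(1+\tau^2)J .$$

(b) *If $P_tf(x)=Ef(x+\sqrt t\,G)$, then, for every integer $N\ge1$,*

$$\int_0^\infty t^{N}\big\|\nabla^N[\Phi_\tau(F_t)]\big\|_2^2\,\frac{dt}t\le C(1+\tau^2)^NJ .$$

*Proof.* In both cases $P_\varepsilon$ is convolution with the law of a symmetric random vector $Y_\varepsilon$. Fix $x$, and put $X=F_t(x+Y_\varepsilon)$, $a=EX=F_{t+\varepsilon}(x)$ and

$$\gamma_{t,\varepsilon}(x)=E\,\mathcal B(X,a)=EQ(X)-Q(a)\ge0.$$

With $\mathcal I(t)=\int Q(F_t)\,dx$, we have

$$\int\gamma_{t,\varepsilon}(x)\,dx=\mathcal I(t)-\mathcal I(t+\varepsilon). \tag{11}$$

In particular, $\mathcal I$ is nonincreasing and $0\le\mathcal I\le CJ$.

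(a) By (8), the variance of $\Phi_\tau(X)$ is at most $C(1+\tau^2)\gamma_{t,\varepsilon}(x)$. Integration in $x$ gives

$$\int\big(1-e^{-2\varepsilon|\xi|^s}\big)\,|\mathcal F[\Phi_\tau(F_t)]|^2d\xi\le C(1+\tau^2)\big(\mathcal I(t)-\mathcal I(t+\varepsilon)\big).$$

The last difference has integral at most $\varepsilon\mathcal I(0)$ over $t>0$. Divide by $\varepsilon$, let $\varepsilon\downarrow0$, and apply Fatou's lemma.

(b) Take $\varepsilon=t$ and write $\gamma=\gamma_{t,t}(x)$. The function $F_{2t}$ is smooth and nowhere zero. We prove the pointwise inequality

$$t^N\big|\nabla^N[\Phi_\tau(F_{2t})](x)\big|^2\le C(1+\tau^2)^N\gamma . \tag{12}$$

Replacing $(f,g)$ by $\lambda\circ(f,g)$ multiplies both sides by $\lambda$, so we may assume $|a|=1$. The coordinates of $X$ are nonnegative and $EX=a$, which gives the first of the bounds

$$E|X-a|\le3,\qquad E|X-a|^q\le C(\gamma^{q/2}+\gamma).$$

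The second follows from (7), on splitting according to whether $|X-a|\le\frac12$.

Put $\theta=q/(2N)\in(0,1]$, and define $\kappa\in(1,q]$ by $1/\kappa=1-\theta+\theta/q$. If $\gamma\le1$, use the second bound alone. If $\gamma>1$, interpolate between the two by Hölder's inequality. In either case,

$$(E|X-a|^\kappa)^{1/\kappa}\le C\delta,\qquad\delta=\min\{\gamma^{1/2},\gamma^{1/(2N)}\}.$$

For $\ell\ge1$, we have $t^{\ell/2}\nabla^\ell F_{2t}(x)=E[(X-a)\otimes\mathrm{He}_\ell(G)]$. By (4), therefore,

$$t^{\ell/2}|\nabla^\ell F_{2t}(x)|\le C\delta,\qquad1\le\ell\le N.$$

By the chain rule, $\nabla^N[\Phi_\tau(F_{2t})](x)$ is a sum of at most $C_N$ terms. Up to a permutation of indices, each is a derivative of $\Phi_\tau$ at $a$, of some order $1\le j\le N$, times a tensor product of $j$ derivative tensors of the coordinates of $F_{2t}$, with orders adding up to $N$. The Euclidean norm is multiplicative on tensor products. Hence the left side of (12) is at most

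$$C(1+\tau^2)^N\max_{1\le j\le N}\delta^{2j}=C(1+\tau^2)^N\gamma .$$

This proves (12). Integrate it in $x$, and use (11) together with $\int_0^\infty(\mathcal I(t)-\mathcal I(2t))\,dt/t\le\mathcal I(0)\log2$. ∎

*Proof of Proposition 1.* Condition (6) is invariant under reflection of $\mu$, so by duality we may assume $p\ge2$. Let $T$ be the operator on $L_2$ with multiplier $\hat\mu/|\xi|^s$, and take $f,g$ as in Lemma 3.

If $s\le2$, Plancherel's theorem gives, with the stable semigroup,

$$\langle Tf,g\rangle=2\int_0^\infty\langle T_\mu P_tf,P_tg\rangle\,dt .$$

Lemmas 2 and 3(a) show that $|\langle Tf,g\rangle|\le CJ$.

If $s>2$, the Gaussian semigroup gives instead

$$\langle Tf,g\rangle=\frac1{\Gamma(s/2)}\int_0^\infty t^{s/2}\langle T_\mu P_tf,P_tg\rangle\,\frac{dt}t .$$

For $N=\lceil s/2\rceil$, we have $t^{s/2}\mathcal E(U)\le t\|\nabla U\|_2^2+t^N\|\nabla^NU\|_2^2$. Lemmas 2 and 3(b) again show that $|\langle Tf,g\rangle|\le CJ$.

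Normalizing $f$ and $g$ yields $|\langle Tf,g\rangle|\le C\|f\|_p\|g\|_q$. Decomposition into positive and negative parts and a density argument finish the proof. ∎

From now on, $P_t$ is the Gaussian semigroup. To remove smoothness assumptions on $f$, we need a dimension-free form of the equivalence between moduli and $K$-functionals. The difference identity used below is classical; see Johnen and Scherer (1977).

**LEMMA 4.** *For $1<p<\infty$, $s\in\mathbb N$ and $f\in L_p$,*

$$\Omega_s(f;I)_p\asymp\inf_{g\in W_p^s}\big\{\|f-g\|_p+\|\nabla^sg\|_p\big\}.$$

*Proof.* Write $\partial_z=z\cdot\nabla$, so that $\|\Delta_z^sg\|_p\le\|\partial_z^sg\|_p$. The Hermite expansion of $\partial_G^sg$ is

$$\partial_G^sg=\sum_{0\le j\le s/2}\frac{(-1)^js!}{2^jj!(s-2j)!}\big\langle\nabla^{s-2j}\Lambda^{2j}g,\ \mathrm{He}_{s-2j}(G)\big\rangle .$$

Gaussian moment comparison and (5) give $(E\|\partial_G^sg\|_p^p)^{1/p}\le C\|\nabla^sg\|_p$. Thus $\Omega_s(f;I)_p\le2^s\|f-g\|_p+C\|\nabla^sg\|_p$.

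For the converse, observe that

$$\Delta_{z_1}\cdots\Delta_{z_s}f=\sum_{k=0}^s(-1)^k\binom sk\prod_{j=1}^s\Delta_{(1-k/j)z_j}f=\sum_{S\subset\{1,\dots,s\}}(-1)^{\#S}\big(\Delta^s_{-z_S^*}f\big)(\cdot+z_S),$$

where $z_S=\sum_{j\in S}z_j$ and $z_S^*=\sum_{j\in S}z_j/j$. The first equality holds because the terms with $k\ge1$ vanish. The second follows by expanding the product.

Take $z_j=tG_j$. Each $z_S^*$ is then distributed as $\lambda G$ for some $0\le\lambda\le2t$. Gaussian integration by parts gives

$$t^s\nabla^sP_{st^2}f(x)=E\big[\Delta_{tG_1}\cdots\Delta_{tG_s}f(x)\;G_1\otimes\dots\otimes G_s\big],$$

since the terms of the mixed difference that omit some $G_j$ contribute zero. The tensor product form of (4), with $\kappa=p$, now shows that

$$t^s\|\nabla^sP_{st^2}f\|_p\le C\,\Omega_s(f;2tI)_p.$$

By (2), the function $g=\sum_{k=1}^s\phi_k^sP_{k^2}f$ satisfies $\|\nabla^sg\|_p\le C\Omega_s(f;I)_p$. Finally, $\|f-g\|_p=\|E\Delta_G^sf\|_p\le\Omega_s(f;I)_p$. ∎

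*Proof of Theorem 1.* A linear change of variables reduces the theorem to $H=I$. Define a finite signed measure $\mu$ by

$$T_\mu f=\int\Delta_z^rf\;K_m(z)\,dz=(-1)^{r+1}\Big(\alpha_m^rf-f\int K_m\Big).$$

Its total variation is at most $2^r\zeta_0(m)$. With $M=r$, the left side of (6) is at most

$$\int\Big(|e^{i\xi\cdot z}-1|^r+\sum_{k=1}^r\binom rk|e^{ik\xi\cdot z}-1|^{2r}\Big)|K_m(z)|\,dz\le C_r|\xi|^s,$$

by (3). Proposition 1 and (5) give

$$\|T_\mu g\|_p\le C\|\nabla^sg\|_p \tag{13}$$

for Schwartz functions, and hence for all $g\in W_p^s$. Therefore

$$\|T_\mu f\|_p\le2^r\zeta_0(m)\|f-g\|_p+C\|\nabla^sg\|_p,$$

and Lemma 4 completes the proof. ∎

The next corollary relates Theorem 1 to (1).

**COROLLARY 1.** *Let $0<\zeta_r(m)<\infty$. Suppose that* (i) *$r\le2$, or* (ii) *$|K_m|$ is spherically symmetric, or* (iii) *$K_m$ is a log-concave probability density. Then (3) holds with $s=r$ and $|H|\le C_r\zeta_r(m)^{1/r}$. Consequently, for $1<p<\infty$, Theorem 1 implies (1) up to a constant depending only on $p$ and $r$.*

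*Proof.* For $r=1$, take $HH'=\zeta_1(m)\int zz'|z|^{-1}|K_m|$ and use the Cauchy–Schwarz inequality. For $r=2$, take $HH'=\int zz'|K_m|$. In case (ii), $\eta_r(m)\le C_rd^{-r/2}\zeta_r(m)$, so $H=\eta_r(m)^{1/r}I$ works. In case (iii), with $r\geq2$, take $HH'=C_r\int zz'K_m$ and use the equivalence of moments of log-concave variables (Lovász and Vempala, 2007, Sect. 5). The last assertion follows from (2). ∎

For other windows with $r\ge3$, a single matrix $H$ need not improve on (1). However, the proof applies to signed measures, so a window may be split into pieces, each with its own $H$. Splitting into point masses, with $HH'=zz'+\varepsilon I$ and $\varepsilon\downarrow0$, returns the bound $C\int\omega_r(f,|z|)_p|K_m(z)|\,dz$, from which (1) is derived.

## 3. RATES OF CONVERGENCE

We first consider the worst-case bias over a Sobolev class.

**THEOREM 2.** *Let $1<p<\infty$, $\int K_m=1$ and $\zeta_r(m)<\infty$. Then*

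$$\|\alpha_m^rf-f\|_p\le C_{p,r}\,\eta_r(m)\,\|\nabla^rf\|_p,\qquad f\in W_p^r. \tag{14}$$

*If, in addition, $r$ is even and $K_m\ge0$, then:*

(a) *The supremum of $\|\alpha_m^rf-f\|_p/\|\nabla^rf\|_p$ over densities in $C_c^\infty$ is at least $\eta_r(m)$.*

(b) *If $\|\alpha_m^rf-f\|_p\le A\,\Omega_r(f;H)_p$ for all such densities, then (3) holds with $s=r$ and with $(C_{p,r}A)^{1/r}H$ in place of $H$.*

*Proof.* Inequality (14) is (13) after a dilation.

Put $Df=\int\partial_z^rf\,K_m(z)\,dz$. For $f\in C_c^\infty$ and $f_\varepsilon(x)=f(\varepsilon x)$, we have, as $\varepsilon\downarrow0$,

$$\varepsilon^{d/p-r}\|\alpha_m^rf_\varepsilon-f_\varepsilon\|_p\to\|Df\|_p,\qquad\varepsilon^{d/p-r}\Omega_r(f_\varepsilon;H)_p\le\big(E\|\partial_{HG}^rf\|_p^p\big)^{1/p}. \tag{15}$$

The limit follows by dominated convergence. Also, $\varepsilon^{d/p-r}\|\nabla^rf_\varepsilon\|_p=\|\nabla^rf\|_p$.

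Take $f(x)=\varphi(x)(1+\cos(R\,\xi\cdot x))$, with $\xi\ne0$ and a nonzero $\varphi\ge0$ in $C_c^\infty$. Normalizing it to a density does not affect the ratios involved. As $R\to\infty$,

$$R^{-r}\nabla^rf=\pm\,\xi^{\otimes r}\varphi\cos(R\,\xi\cdot x)+O(1/R).$$

Hence $\|Df\|_p/\|\nabla^rf\|_p\to|\xi|^{-r}\int(\xi\cdot z)^rK_m$, which proves (a). Under the hypothesis of (b), the same limit gives

$$\int(\xi\cdot z)^rK_m\le A\,(E|\xi\cdot HG|^{rp})^{1/p}=C_{p,r}A\,|H'\xi|^r .\qquad∎$$

Theorem 2 of Delgado and Vidal-Sanz (2002) states a bound in terms of $d^{-r}\|\sum_{\|\nu\|_1=r}D^\nu f\|_p$. Its rate $O(\zeta_r(m))$ is correct, but this quantity cannot control the bias in general. For $d=2$, $r=1$, a Gaussian window and $f(x)=\varphi(\varepsilon x)(1+\cos(x_1-x_2))$, it is $o(\|f\|_p)$ as $\varepsilon\downarrow0$, while the bias is not.

We now turn to individual densities. Let $K$ be a probability density with characteristic function $\hat K$. Let $b_h(f)$ be the $L_p$ norm of the bias of the *ASI* estimator of order $r$ with window $h^{-d}K(z/h)$. Assume that, for some $A\ge1$ and all $\xi\neq0$,

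$$\int|\xi\cdot z|^rK\ge\frac{|\xi|^r}A,\qquad\int|\xi\cdot z|^{r+1}K\le A|\xi|^{r+1},\qquad|\hat K(\xi)|\le\frac A{|\xi|}. \tag{16}$$

Every centered log-concave $K$ with identity covariance satisfies (16) with $A$ depending only on $r$, for $r\ge2$. Indeed, its one-dimensional marginals have uniformly bounded moments of each order, and have unimodal densities bounded by one (Lovász and Vempala, 2007, Sect. 5).

**THEOREM 3.** *Let $r$ be even and assume (16). There is $\delta=\delta(r,A)\in(0,\frac14)$ with the following property. Suppose that either* (i) *$K$ is spherically symmetric and $1<p<\infty$, or* (ii) *$|1/p-1/2|\le\delta$. Then there are $t\in(0,1)$ and $C$, depending only on $p,r,A$, such that*

$$C^{-1}\Omega_r(f;hI)_p\le b_h(f)+b_{th}(f)\le C\,\Omega_r(f;hI)_p$$

*for all $h>0$ and $f\in L_p(\mathbb R^d)$.*

*Proof.* Constants may now depend on $A$. The upper bound follows from Theorem 1 and (2). For the lower bound we follow the scheme of Ditzian and Ivanov (1993), with dimension-free ingredients. By scaling, let $h=1$. Put

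$$B_tf=\int\Delta_{tz}^rf\,K(z)\,dz,\qquad Dg=\int\partial_z^rg\,K(z)\,dz,$$

so that $b_t(f)=\|B_tf\|_p$.

Since $|(e^{iy}-1)^r-2^r(e^{iy/2}-1)^r|\le C|y|^{r+1}$, Proposition 1 applies to a constant multiple of $B_1-2^rB_{1/2}$, with $s=M=r+1$. After a dilation, it gives

$$\|t^{-r}B_tg-(t/2)^{-r}B_{t/2}g\|_p\le Ct\|\Lambda^{r+1}g\|_p.$$

Summing over $t,t/2,t/4,\dots$, we obtain

$$\|t^{-r}B_tg-Dg\|_p\le Ct\,\|\Lambda^{r+1}g\|_p,\qquad g\in W_p^{r+1}. \tag{17}$$

Next, we claim that

$$\|\Lambda^rg\|_p\le C\|Dg\|_p,\qquad g\in W_p^r. \tag{18}$$

Up to sign, $D\Lambda^{-r}$ has multiplier $\psi(\xi)=|\xi|^{-r}\int(\xi\cdot z)^rK$, which takes values in $[1/A,A]$. In case (i), $\psi$ is constant and (18) is immediate.

In case (ii), apply Proposition 1 to $t^{-r}B_t$ and let $t\downarrow0$. This bounds the multiplier norms of $\psi$ on $L_4$ and $L_{4/3}$ in terms of $r$ and $A$. The norm of $1-\psi/A$ on $L_2$ is at most $1-A^{-2}$. By the Riesz–Thorin theorem, its norm on $L_p$ is at most $1-A^{-2}/2$ if $\delta$ is small enough. A Neumann series then proves (18).

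Fix $\varepsilon\in(0,1)$, and put $j=r/2$, $S=I-P_{\varepsilon^2}$ and

$$\mathcal K=\inf_{u\in W_p^r}\{\|f-u\|_p+\varepsilon^r\|\Lambda^ru\|_p\},\qquad g=f-S^{j+1}f=P_{\varepsilon^2}(I+S+\dots+S^j)f .$$

We have $\|Su\|_p\le2\|u\|_p$ and $\|Su\|_p\le\varepsilon^2\|\Lambda^2u\|_p$. By (4) and (5), also $\|\Lambda^\ell P_{\varepsilon^2}u\|_p\le C\varepsilon^{-\ell}\|u\|_p$. Splitting $f=(f-u)+u$ therefore gives

$$\|S^jf\|_p+\varepsilon^{r+1}\|\Lambda^{r+1}g\|_p\le C\mathcal K. \tag{19}$$

The multiplier of $I-B_1$ is $\sum_{k=1}^r\phi_k^r\hat K(k\xi)$, and that of $S$ is bounded by $\varepsilon|\xi|$. Hence $(I-B_1)S$ has norm at most $2^rA\varepsilon$ on $L_2$. Its norm on $L_1$ and $L_\infty$ is at most $2^{r+1}$. By interpolation and (19), with $\beta=2\min\{1/p,1-1/p\}$,

$$\|f-g\|_p\le\|S^{j+1}B_1f\|_p+\|(I-B_1)S\,S^jf\|_p\le Cb_1(f)+C\varepsilon^\beta\mathcal K.$$

Take $t=\varepsilon^2$. Since $\|B_tg\|_p\le Cb_t(f)$, (17)–(19) give

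$$\varepsilon^r\|\Lambda^rg\|_p\le C\varepsilon^{-r}b_t(f)+C\varepsilon\mathcal K .$$

Add the last two inequalities, and choose $\varepsilon$ so small that the total coefficient of $\mathcal K$ is at most $\frac12$. Then $\mathcal K\le C(b_1(f)+b_t(f))$. Finally, $\Omega_r(f;I)_p\le C\varepsilon^{-r}\mathcal K$ by Lemma 4 and (5). ∎

One bandwidth does not suffice. For the Gaussian kernel and $r=2$, the multiplier of $B_1$ is $1-2e^{-|\xi|^2/2}+e^{-2|\xi|^2}$. It changes sign, and so vanishes at a nonzero frequency.

## 4. EXAMPLES AND DISCUSSION

In the examples, $1<p<\infty$.

**EXAMPLE 1.** Let $K_m(z)=h^{-d}\prod_jk(z_j/h)$, where $k$ is a symmetric density with a finite moment of order $\max\{r,2\}$. Khintchine's and Minkowski's inequalities give $\eta_r(m)\le C_{r,k}h^r$, while $\zeta_r(m)^{1/r}\ge h\sqrt d\int|y|k(y)\,dy$. By (2), Theorem 1 is never worse than (1), up to a constant independent of $d$.

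Now let $f$ be proportional to $\varphi(x)(1+\cos Rx_1)$, with $R$ so large that $\|\partial_1^rf\|_p\ge\frac12\|\nabla^rf\|_p$. For small $h$, the right side of (1) is at least $c_{r,k}\,d^{r/2}h^r\|\nabla^rf\|_p$. The bound of Theorem 1 is at most $C_{p,r,k}\,h^r\|\nabla^rf\|_p$, so the gain is of order $d^{r/2}$.

**EXAMPLE 2.** The proof of (1) starts by bounding the bias by $\int\|\Delta_z^rf\|_p|K_m|$. This step is already too crude to give (14). Let $r\ge2$, and let the window approximate the uniform law on the $2d$ points $\pm hd^{1/r}e_j$, for which $\eta_r=h^r$. For this law, the integral is asymptotic to $h^r\sum_j\|\partial_j^rf\|_p$ as $h\downarrow0$.

Let $f$ consist of $d$ congruent bumps with disjoint supports, the $j$th oscillating rapidly in $x_j$. Then $\sum_j\|\partial_j^rf\|_p/\|\nabla^rf\|_p$ is arbitrarily close to $d^{1-1/p}$.

**EXAMPLE 3.** Suppose that $\int_{|\theta\cdot z|>t}|K_m|\le(\sigma/t)^s$ for all unit vectors $\theta$ and all $t>0$, where $s<r$. The left side of (3) is then at most $\frac r{r-s}(\sigma|\xi|)^s$.

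For the multivariate Student kernel with $s\in\mathbb N$ degrees of freedom and bandwidth $h$, every *ASI* estimator of order $r>s$ therefore has bias at most $C_{p,r}\Omega_s(f;hI)_p$, although $\zeta_s=\zeta_r=\infty$.

For $d=1$, Jackson's window, extended by zero outside $[-\pi,\pi]$, satisfies the tail condition with $s=3$ and $\sigma=C/m$. For $r\ge4$ and $f\in W_p^3$, the bias is thus $O(m^{-3})$. The best rate that (1) guarantees on this class, over all $r$, is $m^{-3}\log m$.

**EXAMPLE 4.** Let $K_m$ be a higher order kernel: $\int K_m=1$, $\zeta_r(m)<\infty$, and the moments of orders $1,\dots,r-1$ vanish. For $\mu=K_m(z)\,dz-\delta_0$ and $M=r$, Taylor's formula bounds the left side of (6) by $C_r\eta_r(m)|\xi|^r$. Hence

$$\|\alpha_m^1f-f\|_p\le C_{p,r}\,\eta_r(m)\|\nabla^rf\|_p,$$

so the two bias reduction methods obey the same dimension-free bound.

Unlike (1), Theorem 1 excludes $p=1$. This restriction is necessary.

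**PROPOSITION 2.** *Let $d$ be even, and let $K_m$ be the $N(0,\Sigma)$ density with $\Sigma=\operatorname{diag}(I_{d/2},\frac12I_{d/2})$, so that (3) holds with $r=s=2$ and $H=I$. If $\|\alpha_m^2f-f\|_1\le A\,\Omega_2(f;I)_1$ for all densities $f$, then $A\ge\sqrt{d/32}$.*

*Proof.* The relations (15) also hold for $p=1$. For symmetric $X$, we have $E(G'XG)^2=(\operatorname{tr}X)^2+2|X|^2$. Hence, for nonnegative $f\in C_c^\infty$,

$$\int|\operatorname{tr}(\Sigma\nabla^2f)|\le A\int\big((\operatorname{tr}\nabla^2f)^2+2|\nabla^2f|^2\big)^{1/2}.$$

This extends to signed $\varphi\in C_c^\infty$. Assume $|\varphi|\le1$, and add to a nonnegative cutoff $\chi(x/R)$ a number of order $R^d$ of disjoint translates of $\varphi$, all supported where the cutoff equals one. The cutoff contributes only $O(R^{d-2})$ to each side, so letting $R\to\infty$ gives the inequality for $\varphi$.

Kirchheim and Kristensen (2016) prove the following form of Ornstein's theorem. Let $A_1,A_2$ be linear maps from symmetric matrices to Euclidean spaces. If $\|A_2\nabla^2\varphi\|_1\le A\|A_1\nabla^2\varphi\|_1$ for all $\varphi\in C_c^\infty$, then $|A_2X|\le A|A_1X|$ for all symmetric $X$. Taking $X=\operatorname{diag}(I_{d/2},-I_{d/2})$ gives $d/4\le A\sqrt{2d}$. ∎

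Our results concern the bias only; the variance keeps its usual dependence on $d$. The constants come partly from compactness arguments, and we have not tracked their growth in $p$ and $r$. We do not know whether Theorem 3 holds for all $1<p<\infty$ for every log-concave kernel.
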